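# Uniform Limit Theorems at Strong Mixing Rates for Absolutely Regular Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

The theory of empirical processes for dependent data usually requires a rate of decay for the β-mixing coefficients. We show that these need only tend to zero, and that the rate can be imposed on the smaller α-mixing coefficients. For every class of functions, the empirical process is dominated, up to an arbitrarily small power of the sample size, by an i.i.d. multiplier process whose multipliers have tails of order $\alpha(k)/k$. A uniform central limit theorem and a uniform law of the iterated logarithm follow for all classes with uniform or bracketing entropy exponent below 2. For bounded classes the required rate is $\alpha(k)=O(k^{-a})$ with $a>1$.

**Keywords:** empirical processes, strong mixing, absolute regularity, convex order, law of the iterated logarithm

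## 1. Introduction

Consistency proofs for dependent data often need control of sample averages uniformly over a class of sets or functions. An example is penalized likelihood estimation in Gaussian hidden Markov models. There Alexandrovich [2] bounds the number of observations near a degenerate component by means of strong mixing (α-mixing). His argument is one-dimensional, and he points to a uniform law of the iterated logarithm (LIL) for VC classes under dependence as the missing tool in higher dimensions. This raises the question how much of empirical process theory can be obtained from rates of strong mixing.

The general results in the literature assume rates for the larger β-mixing coefficients. See Yu [26] and Deb and Mukherjee [11] for rates of convergence, and Arcones and Yu [5], Doukhan et al. [15] and Rio [21] for the central limit theorem (CLT). The LIL is treated by Arcones [4], whose result already covers hidden Markov models with a finite ergodic chain. The basic tool is the coupling of Berbee [7], which replaces separated blocks by independent ones outside events of probability $\beta(q)$. No such coupling exists for $\alpha$, see Dehling [12].

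Under rates for $\alpha$ less is known. There are results for polynomial bracketing numbers, with a mixing rate that depends on the class (Andrews and Pollard [3]), for special classes such as distribution functions and smooth functions (Rio [22]), and for geometric rates (Ben Hariz [6] and the recent preprint [27]). Without any rate one has uniform laws of large numbers, see Nobel and Dembo [18] and Adams and Nobel [1].

In the present work $\beta(k)$ is only assumed to tend to zero, arbitrarily slowly. We prove the blocking inequality with $\alpha$ in place of $\beta$, and a comparison with i.i.d. sampling. Both hold for every class of functions and lose an arbitrarily small power. We then remove this loss for classes with entropy exponent below 2 and obtain the uniform CLT and LIL.

The key step is a substitute for Berbee's coupling (Lemma 9). Suppose the law of finitely many blocks is within total variation distance $1/16$ of independence. Then, outside one event of probability $O(\alpha)$, every centered sum over these blocks is dominated in convex order by a multiple of a sum over independent blocks. The proof uses the stopping argument of Hoffmann-Jørgensen (see [17]) and domination arguments in the spirit of Kwapień and Woyczyński [16]. The resulting multipliers play the role that the weight functions of Viennet [25] play under β-mixing.

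## 2. The model and main results

Throughout, $(Y_i)_{i\in\mathbb Z}$ is a strictly stationary process with values in a Polish space and marginal law $P$. Classes $\mathcal F$ of measurable real functions are taken to be countable.

| Symbol | Meaning |
|---|---|
| $\bar f=f-Pf$ | centered function |
| $S_n(f)=\sum_{i=1}^n\bar f(Y_i)$ | empirical process, not normalized |
| $S_q^{(1)},S_q^{(2)},\dots$ | independent copies of $S_q$ |
| $\varepsilon_1,\varepsilon_2,\dots$ | i.i.d. symmetric signs, independent of all other variables |
| $\lVert x\rVert_{\mathcal F}=\sup_{f\in\mathcal F}\lvert x(f)\rvert$ | supremum norm |
| $\lVert X\rVert_{\mathcal F,s}=(\mathbb E\lVert X\rVert_{\mathcal F}^s)^{1/s}$ | its $L^s$ norm |

Table 1: **Notations**

**Definition 1.** Let $\mu_k$ be the joint law of $(Y_i)_{i\le0}$ and $(Y_i)_{i\ge k}$, and let $\mu_k'$ be the product of their laws. Then

$$\alpha(k)=\sup_{A,B}|\mu_k(A\times B)-\mu_k'(A\times B)|,\qquad \beta(k)=\sup_D|\mu_k(D)-\mu_k'(D)|,$$

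with suprema over measurable sets. The process is *absolutely regular* if $\beta(k)\to0$.

By a zero-one law of Berbee, a process with $\alpha(k)\to0$ is absolutely regular as soon as $\beta(k)<1$ for one $k$, see Bradley [8, Section 4]. The decay of $\beta$ can be arbitrarily slow while that of $\alpha$ is geometric (Appendix B).

**Theorem 2** (Blocking). *For every $\gamma>0$ there is a constant $C$, depending only on $\gamma$, with the following property. If $\beta(q)\le1/C$, then for every $m\ge1$ and every class $\mathcal F$ of functions bounded by 1,*

$$\mathbb E\|S_{mq}\|_{\mathcal F}\le Cm^\gamma\Big(\mathbb E\Big\|\sum_{v=1}^mS_q^{(v)}\Big\|_{\mathcal F}+mq\,\alpha(q)\Big).$$

Berbee's coupling gives this bound without $m^\gamma$, but with the error term $mq\,\beta(q)$. The next theorem goes down from independent blocks to independent observations.

**Theorem 3** (Comparison with i.i.d. sampling). *Let $(Y_i)$ be absolutely regular, $s\ge1$ and $\gamma>0$. There are a constant $C$ and a random pair $(Y^*,T)$ with $Y^*\sim P$, $T\ge0$ and*

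$$\mathbb P(T>k\mid Y^*)\le\frac1k,\qquad \mathbb P(T>k)\le\frac{C\alpha(k)}k,\qquad k=1,2,\dots,\tag{1}$$

*such that for every $n$ and every class $\mathcal F\subset L^s(P)$*

$$\|S_n\|_{\mathcal F,s}\le Cn^\gamma\Big\|\sum_{i=1}^n\varepsilon_i\,(T_i\wedge n)\,\bar f(Y_i^*)\Big\|_{\mathcal F,s}.\tag{2}$$

*Here $(Y_i^*,T_i)$ are independent copies of $(Y^*,T)$.*

Neither $C$ nor $T$ depends on the class. Up to the factor $n^\gamma$, dependence does no more harm than repeating independent observations $T_i$ times each. Without absolute regularity the theorem is false, even if $\alpha(k)\le2^{-k}$ (Appendix B).

**Corollary 4** (Rates). *Let $(Y_i)$ be absolutely regular with $\alpha(k)=O(k^{-a})$, $a>0$. Let $\mathcal F$ be bounded by 1, and suppose that $\mathbb E\sup_f|\sum_{i\le k}\varepsilon_if(y_i)|\le Ak^b$ for all $k$ and all points $y_1,\dots,y_k$, where $1/2\le b<1$. Then for every $\gamma>0$*

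$$\mathbb E\|S_n\|_{\mathcal F}=O\big(n^{\max\{b,\,1/(1+a)\}+\gamma}\big).$$

*Proof.* The assumption holds for the functions $\bar f$ with $A+1$ in place of $A$. We have $T\wedge n\le1+\sum_tt\mathbf 1_{\{T>t\}}$, where $t\le n$ runs over $1,2,4,\dots$. Let $N_t$ be the number of $i\le n$ with $T_i>t$. By the contraction principle, the norm on the right of (2) with $s=1$ is at most $C(n^b+\sum_tt\,\mathbb EN_t^b)$.

Now $\mathbb EN_t^b\le\min\{\mathbb EN_t,(\mathbb EN_t)^b\}$ and $\mathbb EN_t\le Cnt^{-1-a}$. Distinguishing $t\le n^{1/(1+a)}$ from $t>n^{1/(1+a)}$, we find that each of the $O(\log n)$ terms is $O(n^{\max\{b,1/(1+a)\}})$. Apply Theorem 3 with $\gamma/2$. □

Exponents of this form were obtained in [26] and [11] from polynomial decay of $\beta$. We now turn to limit theorems, where no loss is allowed. Covering and bracketing numbers are denoted by $N$ and $N_{[\,]}$, as in van der Vaart and Wellner [24].

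**Definition 5.** Let $\mathcal F$ have an envelope $G\in L^r(P)$. It has *entropy exponent* $p>0$ if, for some $A$ and all $0<\delta\le1$, one of the following holds.

- **(U)** $\log N(\delta\|G\|_{L^2(\nu)},\mathcal F,L^2(\nu))\le A\delta^{-p}$ for all finitely supported probability measures $\nu$.
- **(B)** $\log N_{[\,]}(\delta,\mathcal F,L^r(P))\le A\delta^{-p}$.

VC classes of sets and VC-subgraph classes satisfy (U) for every $p>0$. Their convex hulls satisfy it for some $p<2$, see [24, Section 2.6].

**Theorem 6** (Uniform CLT and LIL). *Let $2<r\le\infty$. Let $(Y_i)$ be absolutely regular with $\alpha(k)=O(k^{-a})$ for some $a>r/(r-2)$, which means $a>1$ if $r=\infty$. Let $\mathcal F$ have an envelope in $L^r(P)$ and entropy exponent $p<2$. Put*

$$\Gamma(f,g)=\sum_{k\in\mathbb Z}\operatorname{Cov}(f(Y_0),g(Y_k)).$$

1. *$S_n/\sqrt n$ converges weakly in $\ell^\infty(\mathcal F)$ to a tight centered Gaussian process with covariance $\Gamma$.*
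2. *Almost surely, $S_n/\sqrt{2n\log\log n}$ is relatively compact in $\ell^\infty(\mathcal F)$ and*

$$\limsup_{n\to\infty}\frac{\|S_n\|_{\mathcal F}}{\sqrt{2n\log\log n}}=\sup_{f\in\mathcal F}\Gamma(f,f)^{1/2}.$$

Neither threshold can be moved. For $p>2$ the CLT can fail for i.i.d. data. For $a<r/(r-2)$ it can fail for a single function of an absolutely regular Markov chain, see Doukhan et al. [14].

The following consequence is the counting bound sought in [2], in any dimension and under polynomial strong mixing.

**Corollary 7.** *Let $(Y_i)$ be an absolutely regular process in $\mathbb R^d$ with $\alpha(k)=O(k^{-a})$, $a>1$, whose marginal density is bounded by $M_0$. Almost surely, for all large $n$ and all ellipsoids $E$,*

$$\#\{i\le n:Y_i\in E\}\le nM_0\operatorname{vol}(E)+\Big(1+4\sum_{k\ge1}\alpha(k)\Big)^{1/2}\sqrt{n\log\log n}.$$

*Proof.* Apply Theorem 6 to the VC class of ellipsoids with rational parameters. For indicators, $\Gamma(f,f)\le\frac14+2\sum_{k\ge1}\alpha(k)$. Every ellipsoid is contained in rational ones whose volume is arbitrarily close to its own. □

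## 3. Proofs

### 3.1. Preliminary results

We use symmetrization, Lévy's inequality and the contraction principle for independent sums, see Ledoux and Talagrand [17]. We also need three known inequalities for independent symmetric processes $\zeta_1,\dots,\zeta_m$ indexed by a countable set $\mathcal H$.

The first is the Hoffmann-Jørgensen inequality [17, Chapter 6]:

$$\Big\|\sum_v\zeta_v\Big\|_{\mathcal H,s}\le C_s\Big(\mathbb E\Big\|\sum_v\zeta_v\Big\|_{\mathcal H}+\big\|\max_v\|\zeta_v\|_{\mathcal H}\big\|_s\Big).\tag{3}$$

Next let $\mathcal H$ be finite, $s\ge2$, $\ell=\log(2|\mathcal H|)$ and $\sigma^2=\max_h\sum_v\mathbb E\zeta_v(h)^2$. Then (3) and Chernozhukov et al. [10, Lemma 8] give

$$\Big\|\sum_v\zeta_v\Big\|_{\mathcal H,s}\le C_s\Big(\sigma\sqrt\ell+\ell\,\big\|\max_v\|\zeta_v\|_{\mathcal H}\big\|_s\Big).\tag{4}$$

Finally let $\zeta_v(h)=h(Z_v)$ with i.i.d. $Z_v$. Suppose that $\mathcal H$ has an envelope in $L^s$, $2<s\le3$, and that $\|h\|_2\le\delta\le1$ on $\mathcal H$. If $\mathcal H$ satisfies (U), or (B) with $r=2$, for some $p<2$, then

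$$\Big\|\sum_v\zeta_v\Big\|_{\mathcal H,s}\le C\sqrt m\,\big(\delta^{1-p/2}+m^{1/s-1/2}\delta^{-4}\big).\tag{5}$$

Here $C$ depends only on $A,p,s$ and the law of the envelope. This follows from (3), together with Chernozhukov et al. [9, Theorem 5.2] in case (U) and van der Vaart [23, Lemma 19.34] in case (B).

Call random elements $V_1,\dots,V_M$ *$\alpha$-separated* if $|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|\le\alpha$ for all $i$, all $A\in\sigma(V_1,\dots,V_i)$ and all $B\in\sigma(V_{i+1},\dots,V_M)$. By induction, events $A_i\in\sigma(V_i)$ then satisfy

$$\mathbb P\Big(\bigcap_iA_i\Big)\le\prod_i\mathbb P(A_i)+M\alpha.\tag{6}$$

For an interval $J\subset\{1,\dots,M\}$ we write $X_J=\sum_{i\in J}X_i$.

**Lemma 8.** *Let $V_1,\dots,V_M$ be $\alpha$-separated and let $X_i$ be a vector-valued function of $V_i$. Let $\|\cdot\|$ be a seminorm such that each $\|X_J\|$ is a measurable function of $(V_i)_{i\in J}$. Suppose that $\mathbb P(\max_J\|X_J\|>\lambda)\le1/8$ for some $\lambda\ge0$. Then there is an integer-valued function $\kappa\ge0$ of $(V_1,\dots,V_M)$ such that*

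$$\max_J\|X_J\|\le(2\kappa+1)\lambda+\sum_i\|X_i\|\mathbf 1_{\{\|X_i\|>\lambda\}}$$

*and $\mathbb P(\kappa\ge k)\le8^{-k}+2M\alpha$ for all $k\ge0$.*

*Proof.* Call $J$ large if $\|X_J\|>\lambda$. Put $t_0=0$, and let $t_k$ be the least $t\le M$ such that $(t_{k-1},t]$ contains a large interval. Let $\kappa$ be the number of $k\ge1$ for which $t_k$ exists.

Removing $t_1,\dots,t_\kappa$ from any interval leaves at most $\kappa+1$ intervals, none of them large. This proves the first claim.

The event $\{t_k=t\}$ depends on $V_1,\dots,V_t$. The event that $(t,M]$ contains a large interval depends on the remaining variables and has probability at most $1/8$. Summing over $t$ gives $\mathbb P(\kappa\ge k+1)\le\frac18\mathbb P(\kappa\ge k)+M\alpha$, and the second claim follows by induction. □

### 3.2. Convex domination outside a small event

Let $\Psi$ be the set of all even convex functions $\psi:\mathbb R^d\to[0,\infty)$ with $\psi(0)=0$, for all $d$. Note that $c\psi(x)\le\psi(cx)$ for $c\ge1$. Let $\xi$ be independent of everything else, with $\mathbb P(\xi=l)=2^{-l}$ for $l\ge1$.

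**Lemma 9.** *Let $M\ge2$ and let $V=(V_1,\dots,V_M)$ be $\alpha$-separated. Let $V^*$ have independent coordinates with the same marginal laws, and suppose that $|\mathbb P(V\in D)-\mathbb P(V^*\in D)|\le1/16$ for all measurable $D$. Then there is a measurable function $w$ with values in $[0,1]$ and $\mathbb Ew(V)\le M^22^M\alpha$ such that*

$$\mathbb E\Big[(1-w(V))\,\psi\Big(\sum_{i=1}^Mh_i(V_i)\Big)\Big]\le\mathbb E\,\psi\Big(640\,\xi\sum_{i=1}^M\varepsilon_ih_i(V_i^*)\Big)\tag{7}$$

*for all $\psi\in\Psi$ and all centered $h_i(V_i)$ for which $\psi(\sum_ih_i(V_i))$ is integrable.*

*Proof.* Write $X_i=h_i(V_i)$, $X_i^*=h_i(V_i^*)$, $S=\sum_iX_i$ and $\bar\alpha=M^22^M\alpha$.

*Step 1.* Let $\|\cdot\|$ be any seminorm and put $Z=\max_J\|X_J^*\|$. We show that

$$\mathbb P(\|S\|>1)\le20\,\mathbb P(4\xi Z>1)+\bar\alpha.\tag{8}$$

Let $\lambda$ be the least $t\ge0$ with $\mathbb P(Z>t)\le1/16$. Then $\mathbb P(Z\ge\lambda)\ge1/16$. By the total variation bound, Lemma 8 applies with this $\lambda$. This is the only use of that bound. If $\|S\|>1$, then one of the two terms in Lemma 8 exceeds $1/2$.

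For the first term we may assume $\lambda>0$. Let $k\ge0$ be the least integer with $(2k+1)\lambda>1/2$. Then $4(k+1)\lambda>1$, so that

$$\mathbb P(4\xi Z>1)\ge\mathbb P(\xi\ge k+1)\,\mathbb P(Z\ge\lambda)\ge2^{-k}/16.$$

Hence

$$\mathbb P\big((2\kappa+1)\lambda>\tfrac12\big)\le8^{-k}+2M\alpha\le16\,\mathbb P(4\xi Z>1)+2M\alpha.$$

For the second term, the independence of the $X_i^*$ gives, for $t\ge\lambda$,

$$\sum_i\mathbb P(\|X_i\|>t)\le-\log\big(1-\mathbb P(\max_i\|X_i^*\|>t)\big)\le2\,\mathbb P(Z>t)\le\tfrac18.$$

Suppose that exactly $l$ of the $\|X_i\|$ exceed $\lambda$ and that their sum exceeds $1/2$. Then one of them exceeds $\max\{\lambda,1/(2l)\}$. We sum over $l$, over this index and over the set of the other $l-1$ indices, which makes $M2^{M-1}$ terms, and apply (6) to each term. The total probability is at most

$$\sum_{l\ge1}2\,\mathbb P(2lZ>1)\,8^{1-l}+M^22^{M-1}\alpha\le4\,\mathbb P(2\xi Z>1)+M^22^{M-1}\alpha.$$

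Adding the two bounds proves (8).

*Step 2.* We prove (7) with a function $w$ that may depend on $\psi$ and the $h_i$. Put $u=\psi(S)$ and $u^*=\max_J\psi(4\xi X_J^*)$. For $t>0$ the set $\{\psi\le t\}$ is the closed unit ball of a seminorm. Thus (8) gives

$$(\mathbb P(u>t)-\bar\alpha)^+\le20\,\mathbb P(u^*>t).$$

Let $w$ equal 1 above a suitable quantile of $u$, 0 below it, and a constant at it, chosen so that $\mathbb Ew=\min\{\bar\alpha,1\}$. Then the left side equals $\mathbb E[(1-w)\mathbf 1_{\{u>t\}}]$. Integration over $t$ yields $\mathbb E[(1-w)u]\le20\,\mathbb Eu^*$.

Put $\tilde S_k=\sum_{i\le k}\varepsilon_iX_i^*$. Given $\xi$, the variable $u^*$ is an even convex function of independent centered vectors. Symmetrization, convexity and Lévy's inequality for the seminorms above give

$$\mathbb Eu^*\le\mathbb E\max_{j<k}\psi\big(8\xi(\tilde S_k-\tilde S_j)\big)\le\mathbb E\max_k\psi(16\xi\tilde S_k)\le2\,\mathbb E\psi(16\xi\tilde S_M).$$

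Since $40\psi(x)\le\psi(40x)$, we obtain (7).

*Step 3.* It remains to find one $w$ for all $\psi$ and $h_i$. The set

$$W=\{w:0\le w\le1,\ \mathbb Ew(V)\le\bar\alpha\}$$

is convex and weak-* compact in $L^\infty$ of the law of $V$. Each instance of (7) with finite right side is a weak-* closed constraint $\mathbb E[(1-w)u]\le c$. So it suffices to satisfy finitely many constraints $(u_1,c_1),\dots,(u_k,c_k)$.

Suppose this is impossible. Then the compact convex set of vectors $(\mathbb E[(1-w)u_j]-c_j)_{j\le k}$, $w\in W$, does not meet $(-\infty,0]^k$. By separation there are $a_j\ge0$ with

$$\mathbb E\Big[(1-w)\sum_ja_ju_j\Big]>\sum_ja_jc_j\qquad\text{for all }w\in W.$$

But this combination is itself an instance of (7): stack the $k$ families $(h_i)$ and take $\psi(x_1,\dots,x_k)=\sum_ja_j\psi_j(x_j)$. This contradicts Step 2. □

### 3.3. Proof of Theorems 2 and 3

By monotone convergence we may assume that $\mathcal F$ is finite. The constant 640 in Lemma 9 does not depend on $M$, so iterating the lemma with a large $M$ costs only a small power.

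Given $s$ and $\gamma$, put $u=\max\{s,2/\gamma\}$ and fix an even integer $K=2M\ge4$ with

$$1280\,\|\xi\|_u\le K^{\gamma/2}.\tag{9}$$

For $q\ge1$ let $L_j=qK^j$, and put $K_1=2M^22^M$.

**Lemma 10.** *For each $j\ge1$ there is a $\{0,1\}$-valued variable $\chi_j$, jointly distributed with $(Y_1,\dots,Y_{L_j})$, such that*

$$\mathbb E\chi_j\le K_1\alpha(L_{j-1})\quad\text{whenever }\beta(L_{j-1})\le\frac1{8K},$$

*and such that for all finite $\mathcal F\subset L^s(P)$ and $0\le l\le j$*

$$\|S_{L_j}\|_{\mathcal F,s}\le K^{\gamma(j-l)}\Big\|\sum_{v\le K^{j-l}}\varepsilon_vS_{L_l}^{(v)}\Big\|_{\mathcal F,s}+\sum_{i=l+1}^jK^{\gamma(j-i)}\Big\|\sum_{v\le K^{j-i}}\varepsilon_v\chi_i^{(v)}S_{L_i}^{(v)}\Big\|_{\mathcal F,s}.\tag{10}$$

*Here $(\chi_i^{(v)},S_{L_i}^{(v)})$ are independent copies of $(\chi_i,S_{L_i})$.*

*Proof.* If $\beta(L_{j-1})>1/(8K)$, put $\chi_j=1$. Otherwise split $(Y_1,\dots,Y_{L_j})$ into $K$ blocks of length $L_{j-1}$. The $M$ odd blocks are $\alpha(L_{j-1})$-separated. By the triangle inequality, their law is within $(M-1)\beta(L_{j-1})\le1/16$ of the product law. The same holds for the even blocks.

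Let $w_{\rm odd}$ and $w_{\rm even}$ be given by Lemma 9, and let $\chi_j=1$ with conditional probability $\max\{w_{\rm odd},w_{\rm even}\}$. Since $\psi(x+y)\le\frac12\psi(2x)+\frac12\psi(2y)$, inequality (7) gives

$$\mathbb E\psi\big((1-\chi_j)S_{L_j}\big)\le\mathbb E\psi\Big(1280\,\xi\sum_{i=1}^K\varepsilon_iS^{(i)}_{L_{j-1}}\Big)\tag{11}$$

for every $\psi\in\Psi$ on $\mathbb R^{\mathcal F}$ of growth $O(\|x\|_{\mathcal F}^s)$. We have used Jensen's inequality to pass from $M$ to $K$ summands. If $\chi_j\equiv1$, then (11) is trivial.

For a finite family $c=(c_v)$ of real weights put

$$\Phi_j(c)=\Big\|\sum_vc_v\varepsilon_vS_{L_j}^{(v)}\Big\|_{\mathcal F,s},\qquad\Phi_j'(c)=\Big\|\sum_vc_v\varepsilon_v\chi_j^{(v)}S_{L_j}^{(v)}\Big\|_{\mathcal F,s}.$$

In the sum $\sum_vc_v\varepsilon_v(1-\chi_j^{(v)})S_{L_j}^{(v)}$, replace the variables $(1-\chi_j^{(v)})S_{L_j}^{(v)}$ one at a time by independent copies of the variable on the right of (11). No replacement decreases the $s$-th moment of the norm. Indeed, if $R$ is the sum of the other terms, then (11) applies to

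$$\psi(x)=\mathbb E\|R+c_v\varepsilon_vx\|_{\mathcal F}^s-\mathbb E\|R\|_{\mathcal F}^s,$$

which belongs to $\Psi$. By the triangle inequality,

$$\Phi_j(c)\le\Phi_j'(c)+\big(\mathbb E\,\Phi_{j-1}(c')^s\big)^{1/s}.$$

Here $c'$ consists of the random weights $1280\,\xi_vc_v$, each repeated $K$ times, and the $\xi_v$ are independent copies of $\xi$.

We start from the single weight 1 and iterate, using Minkowski's inequality. After $k$ steps there are $K^k$ weights, each a product of $k$ independent copies of $1280\,\xi$. By (9), their maximum $W_k$ satisfies

$$\|W_k\|_s\le\|W_k\|_u\le K^{k/u}(1280\|\xi\|_u)^k\le K^{\gamma k}.$$

By the contraction principle all weights can be replaced by $W_k$, which gives (10). □

*Proof of Theorem 2.* Take $s=1$ and $l=0$, and assume $\beta(q)\le1/(8K)$. The $i$-th norm in the last sum of (10) is at most

$$K^{j-i}\cdot2L_i\cdot K_1\alpha(q)=2K_1L_j\alpha(q).$$

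Removing the signs in the first term costs a factor 2. This proves the claim for $m=K^j$.

For general $m$, split $(0,mq]$ into fewer than $K$ intervals of length $L_j$ for each $K^j\le m$. The bracket in the theorem is nondecreasing in $m$, and $\sum_{K^j\le m}K^{\gamma j}\le Cm^\gamma$. □

*Proof of Theorem 3.* Take $q=1$ and $\chi_0=1$. Choose $i_0\ge1$ with $\beta(K^{i_0})\le1/(8K)$ and put $\theta=K^{-i_0}$. Let $U_i$ be uniform on $\{1,\dots,K^i\}$ and independent of the other variables. Then $Y_{U_i}\sim P$, and we define

$$\omega_i(y)=\mathbb P(\chi_i=1\mid Y_{U_i}=y).$$

Now let $Y^*\sim P$, and let $I$ be independent of $Y^*$ with $\mathbb P(I\ge i)=K^{-i}$ for $i\ge0$. Let $\chi\in\{0,1\}$ satisfy $\mathbb P(\chi=1\mid Y^*,I)=\omega_I(Y^*)$, and set

$$T=\theta K^I\chi.$$

We have $\mathbb P(\theta K^I>k)\le1/k$, which gives the first part of (1). If $\theta K^i>k\ge1$, then $i>i_0$ and $K^{i-1}\ge k$, so that $P\omega_i\le K_1\alpha(k)$. This gives the second part.

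For a function $\varphi$ write

$$R_n[\varphi(T)](f)=\sum_{t\le n}\varepsilon_t\varphi(T_t)\bar f(Y_t^*).$$

Fix $i\le j$ and put $n=K^j$ and $m=K^{j-i}$. Let $\phi(k)$ be the $\|\cdot\|_{\mathcal F,s}$-norm of a sum of $k$ independent copies of $\varepsilon\chi_i\bar f(Y_{U_i})$. The variable $\chi_iS_{K^i}(f)$ is the conditional expectation of $K^i\chi_i\bar f(Y_{U_i})$ given the block and $\chi_i$. Hence by Jensen's inequality

$$\Big\|\sum_{v\le m}\varepsilon_v\chi_i^{(v)}S_{K^i}^{(v)}\Big\|_{\mathcal F,s}\le K^i\phi(m).$$

The number of $t\le n$ with $I_t=i$ is binomial with mean at least $3m/4$. By the Paley–Zygmund inequality it is at least $m/3$ with probability at least $1/10$. Since $\phi$ is nondecreasing and subadditive, conditioning on the $I_t$ gives

$$\theta K^i\phi(m)\le30\,\big\|R_n[T\mathbf 1_{\{T=\theta K^i\}}]\big\|_{\mathcal F,s}.$$

We insert these bounds into (10) with $l=0$, where the first term is the case $i=0$. The contraction principle then gives (2) for $n=K^j$. General $n$ is handled as in the previous proof. □

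The same argument with general $l$ shows that, for powers $m\le n$ of $K$,

$$\|S_n\|_{\mathcal F,s}\le Cm^\gamma\Big(\Big\|\sum_{v\le m}\varepsilon_vS_{n/m}^{(v)}\Big\|_{\mathcal F,s}+\big\|R_n[T\mathbf 1_{\{T>\theta n/m\}}]\big\|_{\mathcal F,s}\Big).\tag{12}$$

### 3.4. Proof of Theorem 6

The idea is to apply (12) to each link of a chaining, with a number of blocks that depends on the link but not on $n$. The loss $m^\gamma$ is then absorbed by the small variance of the link.

If $r=\infty$, the assumptions also hold for a large finite $r$, so let $r<\infty$. Choose $2<s<\min\{3,r\}$ with $a(1-s/r)>s-1$, and put

$$\eta=\min\Big\{\frac{a(1-s/r)-s+1}s,\ \frac12-\frac1s\Big\},\qquad\tau=1-\frac p2,\qquad\gamma=\frac{\tau\eta}{32}.$$

Let $K$, $\theta$ and $(Y^*,T)$ be as in Section 3.3 for these $s$ and $\gamma$.

By (1), the function $2^i\mathbb P(T>2^i\mid Y^*)$ is bounded by 1 and has mean at most $C\alpha(2^i)$. For $g\in L^r(P)$ and $i\ge0$, Hölder's inequality therefore gives

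$$\mathbb E\big[|Tg(Y^*)|^s\mathbf 1_{\{2^i<T\le2^{i+1}\}}\big]\le C2^{i(s-1)}\alpha(2^i)^{1-s/r}\|g\|_r^s\le C2^{-i\eta s}\|g\|_r^s.$$

Hence

$$\|Tg(Y^*)\mathbf 1_{\{T>t\}}\|_s\le C(1+t)^{-\eta}\|g\|_r,\qquad t\ge0.\tag{13}$$

Lemma 11 in Appendix A provides a seminorm $d$ on the span of $\mathcal F$, bounded on $\mathcal F$, such that for all $n$ and $0<\delta\le1$

$$\mathbb ES_n(h)^2\le n\,d(h)^2,\qquad\log N(\delta,\mathcal F,d)\le C\delta^{-p},\tag{14}$$

$$\|R_n[T]\|_{\mathcal F(\delta),s}\le C\sqrt n\,(\delta^\tau+n^{-\eta}\delta^{-4}).\tag{15}$$

Here $\mathcal F(\delta)=\{f-g:f,g\in\mathcal F,\ d(f-g)\le\delta\}$.

For $j\ge0$ choose maps $\pi_j:\mathcal F\to\mathcal F$ with $d(f-\pi_jf)\le2^{-j}$ that take at most $\exp(C2^{jp})$ values. Put $\pi_{-1}f=0$ and

$$\mathcal H_j=\{\pi_jf-\pi_{j-1}f:f\in\mathcal F\},\qquad\mathcal D_j=\{f-\pi_jf:f\in\mathcal F\},\qquad B(n)=\frac{\|S_n\|_{\mathcal F,s}}{\sqrt n}.$$

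Each $B(n)$ is finite. In Steps 1 and 2, $n$ and $m$ are powers of $K$.

*Step 1: one link.* Let $m^2\le n$ and apply (12) to $\mathcal H_j$. By (4) and (14), the first norm on the right is at most

$$C\sqrt n\,\big(2^{-\tau j}+4^jm^{1/s-1/2}B(n/m)\big).$$

For the second norm, condition on the $(Y_t^*,T_t)$ and use the subgaussian bound for a maximum of $|\mathcal H_j|$ Rademacher sums. With Minkowski's inequality in $L^{s/2}$ and (13), this norm is at most

$$C2^j\sqrt n\,\big\|T\,(G(Y^*)+PG)\,\mathbf 1_{\{T>\theta n/m\}}\big\|_s\le C2^j\sqrt n\,m^{-\eta}.$$

Thus, with a constant $C_1\ge1$ that does not depend on $j$, $m$ or $n$,

$$n^{-1/2}\|S_n\|_{\mathcal H_j,s}\le C_1m^\gamma\Big(2^{-\tau j}+4^jm^{-\eta}\big(1+B(n/m)\big)\Big).$$

Let $m_j$ be the least power of $K$ with $m_j\ge(4C_18^j)^{2/\eta}$. Then

$$m_j\le C2^{6j/\eta},\qquad m_j^\gamma\le C2^{\tau j/2},\qquad C_14^jm_j^{\gamma-\eta}\le2^{-j-2}.$$

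Hence, whenever $m_j^2\le n$,

$$n^{-1/2}\|S_n\|_{\mathcal H_j,s}\le C2^{-\tau j/2}+2^{-j-2}B(n/m_j).\tag{16}$$

*Step 2: summation.* Let $J=\lfloor\frac\eta{16}\log_2n\rfloor$. For $j\le J$ we have $m_j\le Cn^{3/8}$, so (16) applies when $n$ is large. Theorem 3, the contraction principle and (15) with $\delta=2^{-J}$ give

$$n^{-1/2}\|S_n\|_{\mathcal D_J,s}\le Cn^\gamma\big(n^{-\tau\eta/16}+n^{-3\eta/4}\big)\le Cn^{-\gamma}.$$

Adding (16) over $0\le j\le J$, we obtain for large $n$

$$B(n)\le C+\tfrac12\max\{B(K^i):K^i<n\}.$$

By induction, $B$ is bounded on the powers of $K$. For a fixed $j$, adding only the links $j+1,\dots,J$ now gives

$$\limsup_{i\to\infty}K^{-i/2}\|S_{K^i}\|_{\mathcal D_j,s}\le C2^{-\tau j/2}.$$

*Step 3: the CLT.* Let $n$ be arbitrary. Every interval $(0,k]$ with $k\le n$ is a disjoint union of intervals $(vK^i,(v+1)K^i]$, with fewer than $K$ of them for each $i$. Therefore

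$$\Big\|\max_{k\le n}\|S_k\|_{\mathcal D_j}\Big\|_s\le K\sum_{K^i\le n}(n/K^i)^{1/s}\|S_{K^i}\|_{\mathcal D_j,s}.$$

Since $s>2$, there are positive numbers $\rho_j\to0$ such that, for each $j$ and all large $n$,

$$\Big\|\max_{k\le n}\|S_k\|_{\mathcal D_j}\Big\|_s\le\rho_j\sqrt n.\tag{17}$$

Our assumptions give $\sum_kk^{2/(r-2)}\alpha(k)<\infty$. Under this condition every $f\in L^r(P)$ satisfies the CLT (Doukhan et al. [14]) and the LIL (Rio [20]) with variance $\Gamma(f,f)$. So the finite-dimensional laws of $S_n/\sqrt n$ converge. Partitioning $\mathcal F$ according to the value of $\pi_jf$ and using (17), we obtain part 1 from [24, Theorems 1.5.4 and 1.5.6].

*Step 4: the LIL.* Fix $j$ and write $\|\cdot\|=\|\cdot\|_{\mathcal D_j}$ and $\rho=\rho_j$. For $n=2^k$ with $k$ large, we now set

$$m=\lceil\log k\rceil,\quad M=\lceil k^{4/(s-2)}\rceil,\quad l=\Big\lceil\frac n{mM}\Big\rceil,\quad g=\lfloor n^{1/4}\rfloor,\quad\lambda=24\rho\sqrt{Ml}.$$

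Cover $(0,n]$ by $m$ groups of $M$ consecutive blocks of length $l$, and delete the last $g$ indices of every block. The shortened blocks are $\alpha(g)$-separated. Let $X_i$ be the centered sum over the $i$-th shortened block. The deleted terms have total norm at most $\Delta$, the sum of $2(G(Y_t)+PG)$ over the deleted indices, and $\mathbb E\Delta\le CmMg$.

Within one group, (17) gives

$$\mathbb E\max_J\|X_J\|\le2\rho\sqrt{Ml}+\mathbb E\Delta\le\lambda/8.$$

So Lemma 8 provides variables $\kappa_1,\dots,\kappa_m$, one for each group. There are at most $8^m$ ways to write $2m=k_1+\dots+k_m$ with integers $k_i\ge0$. Applying (6) to the events $\{\kappa_i\ge k_i\}$ gives

$$\mathbb P\Big(\sum_i\kappa_i\ge2m\Big)\le8^m\big(8^{-2m}+3mM\alpha(g)\big).$$

By (17), the probability that some block has an initial partial sum of norm greater than $\lambda$ is at most $mM^{1-s/2}\le mk^{-2}$. Also $\mathbb P(\Delta>\lambda)\le CmMg/\lambda$. All three bounds are summable in $k$.

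Outside these three events, Lemma 8 gives

$$\max_{t\le n}\|S_t\|\le\sum_{i\le m}(2\kappa_i+1)\lambda+2\lambda\le7m\lambda\le C\rho\sqrt{n\log\log n}$$

with an absolute constant $C$. By the Borel–Cantelli lemma, almost surely

$$\limsup_{n\to\infty}\frac{\|S_n\|_{\mathcal D_j}}{\sqrt{n\log\log n}}\le C\rho_j\qquad\text{for all }j.$$

Together with the LIL for the finitely many functions $\pi_jf$, this gives relative compactness and the upper bound in part 2. The lower bound follows from the LIL for each single $f$. □

## 4. Conclusion

For absolutely regular processes, the strong mixing coefficients control the empirical process over every class of functions, up to an arbitrarily small power of $n$. For classes with entropy exponent below 2, the uniform CLT and LIL hold above the same threshold on the mixing exponent as for a single function. In particular this covers the VC classes that arise in the likelihood theory of multivariate Gaussian hidden Markov models.

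The endpoint cases are not settled here. We do not know whether the factor $n^\gamma$ in Theorem 3 can be removed. Nor do we know whether Theorem 6 holds under a finite entropy integral and the exact condition of [14]. Under rates for $\beta$, endpoint results of this kind are given in [15] and [21].

## A. The variance seminorm

We use two known facts. The first is Davydov's covariance inequality, see [22]:

$$|\operatorname{Cov}(f(Y_0),g(Y_k))|\le C\alpha(k)^{1-2/r}\|f\|_r\|g\|_r.$$

The second is Grothendieck's theorem, see Pisier [19]. Let $\Lambda$ be a bounded bilinear form on the bounded measurable functions with the supremum norm. Then there are positive linear functionals $\mu,\nu$ with $\mu(1)=\nu(1)=1$ such that

$$|\Lambda(u,v)|\le K_G\|\Lambda\|\,\mu(u^2)^{1/2}\nu(v^2)^{1/2},$$

where $K_G$ is an absolute constant.

**Lemma 11.** *In the setting of Section 3.4 there is a seminorm $d$ on the span of $\mathcal F$, bounded on $\mathcal F$, which satisfies (14) and (15).*

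*Proof.* We first construct $d$ so that (14) holds and $\|T\bar h(Y^*)\|_2\le d(h)$. Note that $\sum_k\alpha(k)^{1-2/r}<\infty$.

In case (B), Davydov's inequality and (13) show that $d(h)=C\|h\|_r$ has these properties for a large $C$.

In case (U) we may assume $G\ge1$. The bilinear form

$$\Lambda_k(u,v)=\operatorname{Cov}\big((Gu)(Y_0),(Gv)(Y_k)\big)$$

has norm at most $C\alpha(k)^{1-2/r}$. Let $\mu_k,\nu_k$ be its Grothendieck functionals, and define

$$Q(u)=(1+2\mathbb ET^2)\,P(G^2u)+2\,\mathbb E\big[T^2(G^2u)(Y^*)\big]+K_G\sum_{k\ge1}\|\Lambda_k\|\big(\mu_k(u)+\nu_k(u)\big).$$

This is a positive linear functional, and $Q(1)<\infty$ by (13). Put $d(h)^2=Q(h^2/G^2)$. Then $d^2\le Q(1)$ on $\mathcal F$, we have $\|T\bar h(Y^*)\|_2\le d(h)$, and

$$\frac{\mathbb ES_n(h)^2}n\le Ph^2+2\sum_{k\ge1}|\Lambda_k(h/G,h/G)|\le d(h)^2.$$

By separation in finite dimensions, $Q/Q(1)$ can be approximated on any finite set of bounded functions by finitely supported probability measures $\mu$. If $\nu$ is the probability measure proportional to $G^{-2}\mu$, then $\mu(h^2/G^2)=\nu(h^2)/\nu(G^2)$. So (U) bounds the logarithm of the size of every finite $\delta$-separated subset of $(\mathcal F,d)$ by $C\delta^{-p}$. This proves (14).

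For (15), consider the functions

$$(e,t,y)\mapsto e\,t\,\bar h(y),\qquad h\in\mathcal F(\delta),$$

under the law of $(\varepsilon,T,Y^*)$. Their $L^2$ norms are at most $\delta$, and their envelope $2t(G(y)+PG)$ lies in $L^s$ by (13).

In case (U) they satisfy (U) with a constant that does not depend on $\delta$. To see this, cover $\mathcal F$ under the measure weighted by $t^2$, and cover the range of $Pf$ by a grid.

In case (B), a bracket $[f_1,f_2]$ for $f$ gives the bracket $[f_1-Pf_2,\ f_2-Pf_1]$ for $\bar f$. After multiplication by $et$, its $L^2$ size is at most $C\|f_2-f_1\|_r$ by (13). So the functions satisfy (B) with $r=2$, again uniformly in $\delta$.

In both cases (5) gives (15). □

## B. Two examples

Both examples use two facts from Bradley [8]. The coefficient $\alpha$ is bounded by the maximal correlation. The maximal correlation of a family of independent pairs is the supremum of the individual maximal correlations.

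**Fast α with slow β.** For $j\ge1$ and $t\in\mathbb Z$, let $(U_t^j,V_t^j)$ be independent jointly Gaussian pairs of standard normal vectors in $\mathbb R^{N_j}$, with cross-covariance $2^{-j}$ times the identity. Put $Y_t=(U_t^j,V_{t-j}^j)_{j\ge1}$.

For each $j\ge k$, exactly $(j-k+1)N_j$ scalar pairs with correlation $2^{-j}$ link $(Y_t)_{t\le0}$ to $(Y_t)_{t\ge k}$. Hence $\alpha(k)\le2^{-k}$. By the total variation bounds of Devroye et al. [13],

$$\beta(k)\asymp\min\Big\{1,\Big(\sum_{j\ge k}(j-k+1)N_j4^{-j}\Big)^{1/2}\Big\}.$$

Suitable integers $N_j$ make this tend to zero as slowly as we wish.

**Absolute regularity cannot be dropped from Theorem 3.** Let the coordinates of $Y_t\in\{-1,1\}^{\mathbb N}$ be independent stationary symmetric Markov chains with one-step correlation $1/2$. Then $\alpha(k)\le2^{-k}$.

Fix $n$. Consider the sets $D\subset\{-1,1\}^N$ with at most $n$ points such that $\langle x,x'\rangle\ge2^{-n}N$ for all $x,x'\in D$. Let $\mathcal F_N$ consist of the indicators that the first $N$ coordinates lie in such a set. All of them have mean at most $n2^{-N}$.

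Let $N\to\infty$. By the law of large numbers, with probability tending to one, some such set contains all of $Y_1,\dots,Y_n$, while none contains two of $Y_1^*,\dots,Y_n^*$. For $s=1$ the left side of (2) therefore tends to $n$. For any $T$ satisfying (1), the upper limit of the right side is at most

$$Cn^\gamma\,\mathbb E\max_{i\le n}T_i=O(n^\gamma\log n).$$

So (2) fails for every $\gamma<1$.
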